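# A restoration-free filter SQP algorithm and its convergence without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Shen, Xue and Pu for a filter SQP method without a restoration phase assumes bounded iterates, twice continuously differentiable data, and bounded, uniformly positive definite Hessian approximations. We modify the method so that continuous differentiability is the only assumption. A run either stops at a KKT point or an infeasible stationary point, or has a subsequence of one of three kinds: asymptotically KKT, asymptotically feasible with objective tending to $-\infty$, or asymptotically stationary for the constraint violation at a positive level. The gradient residuals tend to zero even after multiplication by a prescribed continuous nondecreasing weight $\omega(\|x\|)\ge 1+\|x\|$, provided that $\int_0^\infty ds/\omega(s)=\infty$. If this integral is finite, no method has such a guarantee. For feasible convex programs, an infinite run contains an asymptotically feasible minimizing subsequence, without Slater's condition or existence of a solution. For almost every linear perturbation of a semialgebraic problem, if the perturbed problem is bounded below and the initial violation and tolerance are small enough, the method reaches or accumulates at a KKT point.

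**Mathematical subject classification:** 65K05, 90C30, 90C55.

**Key words:** filter, SQP, restoration phase, unbounded iterates, Cerami sequence.

## 1 Introduction

We study the nonlinear program

$$
(\mathrm{NLP})\qquad \min f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0,
$$

where $\mathcal E=\{1,\dots,m_1\}$, $\mathcal I=\{m_1+1,\dots,m\}$, and $f,c_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. We write $X$ for the feasible set, which may be empty, and

$$
V(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}
$$

for the constraint violation.

Sequential quadratic programming (SQP) takes its trial steps from a quadratic program (QP) with linearized constraints. Fletcher and Leyffer [12] proposed to judge these steps by a filter of pairs $(V,f)$, and convergence theories followed in [13, 15]. These methods rely on a feasibility restoration phase. Shen, Xue and Pu [25] removed that phase by means of the always consistent subproblem of Burke and Han [7]. Their main result, [25, Theorem 3.14], assumes that

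- (A1) the iterates and the points $x_k+d_k$ stay in a compact set;
- (A2) the functions are twice continuously differentiable;
- (A3) the Hessian approximations are bounded and uniformly positive definite.

It provides an accumulation point that is a Karush–Kuhn–Tucker (KKT) point, a feasible point violating the Mangasarian–Fromovitz constraint qualification (MFCQ), or an infeasible stationary point of $V$.

Later work has weakened the constraint qualification. The method in [27], which also uses the Burke–Han subproblem, needs only relaxed constant positive linear dependence. The stabilized filter method in [26] uses the cone-continuity property of [2]. Another filter method without a traditional restoration phase is given in [16].

Assumption (A1) has been harder to remove, and it concerns the output of the method rather than the problem. Some analyses list divergence as a separate outcome; see [11, Theorem 1] and [19]. Solodov [28] and Auslender [3] avoid (A1) by placing further hypotheses on the data. In [28] the feasible set is convex and bounded and Slater's condition holds. Recent complexity analyses [4, 21] use global bounds and Lipschitz constants for the derivatives, together with a uniform condition on the constraints. None of these results describes a divergent run on a general smooth problem. Such runs can be bad: in Example 1 below, the algorithm of [25] drives $V$ to zero while the gradient of the Lagrangian stays away from zero for every choice of multipliers.

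We give a modified algorithm for which (A1) and (A3) are dropped and (A2) is reduced to continuous differentiability. Our main result, Theorem 3.7, gives a three-way classification of all infinite runs, bounded or not. Its residuals carry a weight that grows at infinity, and the condition on this weight is necessary as well as sufficient (Example 2). We know of no earlier method with this guarantee for arbitrary $C^1$ data. For bounded runs we recover the conclusion of [25] with cone continuity in place of MFCQ. The weight then yields results for convex constraints, for constraints satisfying a Hadamard-type condition, and for generic semialgebraic problems. As in [25], stationarity is asserted along a subsequence. We prove no iteration bound.

Several ingredients are borrowed. The subproblem and the line search on $V$ come from [7, 25]. A shrinking bound on $V$ appears in [17, 25]. Nearly active constraints and directions that serve both $f$ and $V$ are classical in feasible direction methods [22]. Accepting a step because it reduces an optimality residual is a known device; see, for example, [14]. The replacement of compactness by a bound on path length is the idea behind Ekeland's principle [10], with the weights of Cerami [8] and Zhong [29].

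Section 2 states the algorithm, Section 3 proves the convergence theorem and its consequences, and Section 4 contains examples.

## 2 Algorithm

Throughout, $\|\cdot\|$ is the maximum norm and $\nabla c(x)$ is the matrix with columns $\nabla c_i(x)$. Put

$$
Y=\{y\in\mathbb R^m: y_{\mathcal I}\ge0\},\qquad L(x,y)=f(x)+y^Tc(x).
$$

Let $h(u)=\sum_{\mathcal E}|u_i|+\sum_{\mathcal I}\max\{0,u_i\}$, so that $V=h\circ c$. For $y\in Y$,

$$
\|y\|V(x)-y^Tc(x)\ \ge\ \sum_{i\in\mathcal I}y_i\max\{0,-c_i(x)\}\ \ge\ 0. \tag{2.1}
$$

Fix a continuous nondecreasing function $\omega$ on $[0,\infty)$ with

$$
\omega(s)\ge 1+s,\qquad \int_0^\infty\frac{ds}{\omega(s)}=\infty. \tag{2.2}
$$

Examples are $1+s$ and $(1+s)\log(e+s)$. Set $w(x)=\omega(\|x\|)$ and $w_k=w(x_k)$. For $y\in Y$ define

$$
\begin{aligned}
\kappa(x,y)&=w(x)\|\nabla_xL(x,y)\|_1+\|y\|V(x)-y^Tc(x),\\
R(x,y)&=\max\Big\{V(x),\ \kappa(x,y),\ \max_{i:\,y_i\ne0}|c_i(x)|\Big\},
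\end{aligned} \tag{2.3}
$$

where an empty maximum is zero. By (2.1), $R(x,y)=0$ if and only if $(x,y)$ is a KKT pair.

The trial step is that of [7, 25]. Given radii $0<\sigma_k<\rho_k$, let $\tilde d$ minimize $h(c(x_k)+\nabla c(x_k)^Td)$ over $\|d\|\le\sigma_k$. This is a linear program. Put $\tilde u=c(x_k)+\nabla c(x_k)^T\tilde d$. For a symmetric matrix $B_k$, the subproblem is

$$
\begin{cases}
\min & \nabla f(x_k)^Td+\tfrac12d^TB_kd\\
\text{s.t.} & c_i(x_k)+\nabla c_i(x_k)^Td=\tilde u_i, \qquad\qquad\ i\in\mathcal E,\\
& c_i(x_k)+\nabla c_i(x_k)^Td\le\max\{0,\tilde u_i\},\quad i\in\mathcal I,\\
& \|d\|\le\rho_k.
\end{cases} \tag{2.4}
$$

Its feasible set is a compact polyhedron containing $\tilde d$, so it has a KKT point for every $B_k$.

The algorithm keeps one tolerance $U_k>0$. It serves as upper bound on the violation, as target for $R$, and as margin of the filter. Fix $\gamma\in(0,1)$.

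**Definition 1.** A pair $(V',f')$ *dominates* $(V'',f'')$ if $V'\le V''$ and $f'\le f''$. The *filter* $\mathcal F$ is a finite list of pairs. When a pair is added, the pairs that it dominates are deleted.

**Definition 2.** At iteration $k$, a point $\hat x$ is *acceptable* if, for every $(V',f')$ in $\mathcal F\cup\{(V(x_k),f(x_k))\}$,

$$
V(\hat x)\le V'-\gamma U_k\qquad\text{or}\qquad f(\hat x)\le f'-\gamma U_k. \tag{2.5}
$$

A rejected trial point is replaced by one line search step. To describe it, let

$$
W_k=\mathcal E\cup\{i\in\mathcal I:c_i(x_k)\ge-U_k\},\qquad Y_k=\{y\in Y:y_i=0\text{ for }i\notin W_k\},
$$

$$
l_k(d)=\sum_{i\in\mathcal E}|c_i(x_k)+\nabla c_i(x_k)^Td|+\sum_{i\in\mathcal I\cap W_k}\max\{0,c_i(x_k)+\nabla c_i(x_k)^Td\}.
$$

Note that $l_k(0)=V(x_k)$. We use two linear programs, the second only when $V(x_k)\le U_k$:

$$
\psi_k=V(x_k)-\min\{l_k(d):\|d\|\le w_k\}, \tag{2.6}
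$$

$$
\chi_k=\max\{-\nabla f(x_k)^Td:\ l_k(d)\le U_k,\ \|d\|\le w_k\}. \tag{2.7}
$$

Their solutions are denoted by $d_k^V$ and $d_k^f$. Lemma 3.1 shows that their duals are

$$
\psi_k=\min\{w_k\|\nabla c(x_k)y\|_1+V(x_k)-y^Tc(x_k):\ y\in Y_k,\ \|y\|\le1\}, \tag{2.8}
$$

$$
\chi_k=\min\{w_k\|\nabla_xL(x_k,y)\|_1+U_k\|y\|-y^Tc(x_k):\ y\in Y_k\}. \tag{2.9}
$$

A *V-direction* is a vector $d$ with

$$
\|d\|\le w_k,\qquad l_k(d)\le V(x_k)-\gamma\psi_k. \tag{2.10}
$$

For instance, $d_k^V$ is one. When $V(x_k)\le U_k<\chi_k$, put

$$
s_k=U_k-V(x_k)+\psi_k,\qquad \alpha_k=\frac{\chi_k}{4w_k\|\nabla f(x_k)\|_1}\in\big(0,\tfrac14\big].
$$

An *f-direction* is a vector $d$ with

$$
\|d\|\le w_k,\qquad \nabla f(x_k)^Td\le-\tfrac12\chi_k,\qquad l_k(d)\le U_k-\alpha_ks_k. \tag{2.11}
$$

The vector $(1-\alpha_k)d_k^f+\alpha_kd_k^V$ is one. Indeed, its slope is at most $-\frac34\chi_k+\frac14\chi_k$, and the last inequality follows from the convexity of $l_k$. The QP step may be used as the direction whenever it satisfies the relevant conditions.

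**Algorithm 2.1.**

**Step 1. Initialization.** Choose $x_0\in\mathbb R^n$, $y_0\in Y$, $U_{-1}>0$ and $\gamma,\eta,r\in(0,1)$. Let the filter $\mathcal F$ and the index set $\mathcal K$ be empty. Set $k=0$.

**Step 2. Update the tolerance.** If $R(x_k,y_k)=0$, stop. Otherwise let $U_k$ be the largest $U\in\{U_{k-1},U_{k-1}/2,U_{k-1}/4,\dots\}$ for which neither of the following holds:

$$
R(x_k,y_k)\le U, \tag{2.12a}
$$

$$
V(x_k)\le U\quad\text{and}\quad f(x_k)\le-1/U. \tag{2.12b}
$$

If $U_k<U_{k-1}$, add $k$ to $\mathcal K$.

**Step 3. Compute the trial pair.** Choose any symmetric $B_k$ and any $0<\sigma_k<\rho_k$. Compute a KKT point $\hat d$ of (2.4), with multipliers $\hat y\in Y$ for the linearized constraints. Put $\hat x=x_k+\hat d$.

**Step 4. Test the trial pair.**

- **4.1.** If $R(\hat x,\hat y)\le U_k$, set $(x_{k+1},y_{k+1})=(\hat x,\hat y)$ and go to Step 6.
- **4.2.** If $V(\hat x)\le U_k$ and $\hat x$ is acceptable, set $(x_{k+1},y_{k+1})=(\hat x,\hat y)$, add $(V(\hat x),f(\hat x))$ to $\mathcal F$, and go to Step 6.

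**Step 5. Safeguard.** If $\psi_k=0$ and $V(x_k)\ge U_k$, stop. Otherwise perform the one of the following that applies.

- **5.1 (V-type iteration).** If $V(x_k)>U_k$, choose a V-direction $d_k$. Let $t_k$ be the first $t\in\{1,r,r^2,\dots\}$ with
$$
V(x_k+td_k)\le V(x_k)-\eta\gamma t\psi_k. \tag{2.13}
$$
- **5.2 (multiplier iteration).** If $V(x_k)\le U_k$ and $\chi_k\le U_k$, set $x_{k+1}=x_k$ and let $y_{k+1}$ solve (2.9).
- **5.3 (f-type iteration).** If $V(x_k)\le U_k<\chi_k$, choose an f-direction $d_k$. Let $t_k$ be the first $t\in\{1,r,r^2,\dots\}$ with
$$
f(x_k+td_k)\le f(x_k)-\tfrac12\eta t\chi_k,\qquad V(x_k+td_k)\le U_k. \tag{2.14}
$$

In 5.1 and 5.3, set $x_{k+1}=x_k+t_kd_k$ and take any $y_{k+1}\in Y$.

**Step 6. Update.** Increase $k$ by one and go to Step 2.

**Remark 1.** An iteration requires one QP, at most three linear programs and at most one backtracking search. As in [25], several V-type iterations may follow one another. Each of them first tries the SQP step, and no feasibility solver is called or assumed to succeed.

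**Remark 2.** The global analysis does not use the origin of the trial pair, which is why $B_k$ is unrestricted. In particular, it covers the damped BFGS update used in the experiments of [25]. Proposition 3.12 shows that, with exact Hessians, the safeguard is inactive near a regular solution.

## 3 Global convergence

Our only standing assumption is the following.

**(A)** The functions $f$ and $c_i$, $i\in\mathcal E\cup\mathcal I$, are continuously differentiable on $\mathbb R^n$.

Define

$$
\Psi(x)=V(x)-\min\{h(c(x)+\nabla c(x)^Td):\|d\|\le w(x)\}.
$$

The substitution $d=w(x)u$, $\|u\|\le1$, shows that $\Psi$ is continuous. By convexity, $\Psi(x)=0$ if and only if $0\in\nabla c(x)\partial h(c(x))=\partial V(x)$, that is, if and only if $x$ is a stationary point of $V$. Since $l_k$ omits only nonnegative terms,

$$
0\le\Psi(x_k)\le\psi_k. \tag{3.1}
$$

**Lemma 3.1.** *Formula (2.8) holds. If $V(x_k)\le U_k$, then (2.9) holds. In a multiplier iteration, $R(x_{k+1},y_{k+1})\le U_k$.*

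*Proof.* Write $c=c(x_k)$ and $J=\nabla c(x_k)$. We have

$$
l_k(d)=\max\{y^T(c+J^Td):y\in Y_k,\ \|y\|\le1\}.
$$

Exchanging the minimum over $d$ with this maximum gives (2.8).

Next, $\inf_{y\in Y_k}\{U_k\|y\|-y^T(c+J^Td)\}$ equals $0$ if $l_k(d)\le U_k$, and $-\infty$ otherwise. Hence

$$
\chi_k=\max_{\|d\|\le w_k}\ \inf_{y\in Y_k}\big\{-(\nabla f(x_k)+Jy)^Td+U_k\|y\|-y^Tc\big\}.
$$

The linear program (2.7) is bounded, and $d=0$ is feasible. Linear programming duality therefore allows the exchange and gives (2.9), with the minimum attained.

In a multiplier iteration $V(x_k)\le U_k$, so (2.9) gives $\kappa(x_k,y_{k+1})\le\chi_k\le U_k$. Moreover, $y_{k+1}$ is supported on $W_k$, and $|c_i(x_k)|\le U_k$ for $i\in W_k$. □

**Lemma 3.2.** *Let $S$ be compact and $U,\delta>0$. There is $\bar t\in(0,1]$ such that, whenever $x_k\in S$, $U_k=U$, $\|d\|\le w_k$ and $0<t\le\bar t$,*

$$
\begin{aligned}
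f(x_k+td)&\le f(x_k)+t\nabla f(x_k)^Td+\delta t,\\
V(x_k+td)&\le(1-t)V(x_k)+t\,l_k(d)+\delta t.
\end{aligned}
$$

*Proof.* The vectors $d$ are uniformly bounded, and the points $x_k+td$ with $t\le1$ lie in a fixed compact ball. On this ball the gradients are bounded and uniformly continuous. The first-order Taylor remainders are therefore $o(t)$, uniformly in $x_k$ and $d$. This proves the first inequality.

If $i\notin W_k$, then $c_i(x_k)<-U$, so $c_i(x_k+td)<0$ for all $t$ below a uniform threshold. Thus $V(x_k+td)\le l_k(td)+o(t)$ uniformly. Convexity gives $l_k(td)\le(1-t)V(x_k)+t\,l_k(d)$. □

**Lemma 3.3.** *Let $S$ be compact and $U,\varepsilon>0$. There is $\tau>0$ with the following property. Suppose that $x_k\in S$, $U_k=U$, and iteration $k$ is either V-type with $\psi_k\ge\varepsilon$ or f-type with $s_k\ge\varepsilon$. Then the line search terminates with $t_k\ge\tau$. Consequently, Algorithm 2.1 is well defined.*

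*Proof.* Let $G=1+\max_{x\in S}w(x)\|\nabla f(x)\|_1$. Take $\bar t$ from Lemma 3.2 with

$$
\delta=\min\Big\{(1-\eta)\gamma\varepsilon,\ \tfrac12(1-\eta)U,\ \frac{U\varepsilon}{4G}\Big\},
$$

and let $0<t\le\bar t$. In a V-type iteration, (2.10) gives

$$
V(x_k+td_k)\le V(x_k)-t\gamma\psi_k+\delta t,
$$

which implies (2.13). In an f-type iteration, $\chi_k>U$ and $\alpha_ks_k\ge U\varepsilon/(4G)\ge\delta$. By (2.11),

$$
f(x_k+td_k)\le f(x_k)-\tfrac12t\chi_k+\delta t,\qquad V(x_k+td_k)\le U-t\alpha_ks_k+\delta t.
$$

These imply (2.14). So $\tau=r\bar t$ has the required property.

The stopping test in Step 5 ensures that $\psi_k>0$ in Step 5.1 and $s_k>0$ in Step 5.3. Taking $S=\{x_k\}$ shows that every line search is finite. Step 2 is finite because both tests (2.12) fail for small $U$ when $R(x_k,y_k)>0$. □

The next lemma takes the place of (A1). It is the only point at which the integral condition in (2.2) is used.

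**Lemma 3.4.** *Suppose that $x_{k+1}=x_k+t_kd_k$ with $t_k\ge0$ and $\|d_k\|\le w_k$ for all large $k$, and that $\sum t_k<\infty$. Then $\{x_k\}$ converges.*

*Proof.* Let $H(a)=\int_0^ads/\omega(s)$. Since $\omega$ is nondecreasing,

$$
H(\|x_{k+1}\|)-H(\|x_k\|)\le\frac{\|x_{k+1}-x_k\|}{\omega(\|x_k\|)}\le t_k
$$

for large $k$. So $H(\|x_k\|)$ is bounded, and by (2.2) so is $\{x_k\}$. Then $\{w_k\}$ is bounded and $\sum\|x_{k+1}-x_k\|<\infty$. □

**Lemma 3.5.** *The sequence $\Theta_k=\max\{V(x_k),U_k\}$ is nonincreasing. Every $k\in\mathcal K$ satisfies $\Theta_k\le2U_k$ and*

$$
R(x_k,y_k)\le2U_k\qquad\text{or}\qquad f(x_k)\le-\frac1{2U_k}. \tag{3.2}
$$

*If $\mathcal K$ is infinite, then $U_k\to0$ and $V(x_k)\to0$.*

*Proof.* Step 5.1 decreases $V$, and every other update gives $V(x_{k+1})\le U_k$. Since $U_{k+1}\le U_k$, it follows that $\Theta_{k+1}\le\Theta_k$.

If $k\in\mathcal K$, one of the tests (2.12) holds with $U=2U_k$. This gives (3.2) and $V(x_k)\le2U_k$. The tolerance is at least halved at each index of $\mathcal K$, which proves the last assertion. □

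**Lemma 3.6.** *If the run is infinite and $\mathcal K$ is finite, then $U_k$ is eventually a constant $U>0$, and all sufficiently late iterations are V-type or f-type.*

*Proof.* Choose $k_0$ larger than every element of $\mathcal K$. For $k\ge k_0$ we have $U_k=U$, and both tests (2.12) fail with this $U$. Steps 4.1 and 5.2 produce $R(x_{k+1},y_{k+1})\le U$, the latter by Lemma 3.1. So they do not occur for $k\ge k_0$.

Suppose that Step 4.2 accepts infinitely many points after $k_0$. Each has $V\in[0,U]$, and each has $f>-1/U$ because (2.12b) fails at the next iteration. Every pair ever added to the filter is dominated by a pair of the current filter. Hence each accepted point satisfies (2.5) with respect to all points accepted earlier in Step 4.2.

Infinitely many of the accepted points have their $V$-values in one interval of length $\gamma U/2$. For two of these, the first inequality in (2.5) fails. So $f$ falls by at least $\gamma U$ from each such point to the next. This contradicts $f>-1/U$. □

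We can now prove the main result.

**Theorem 3.7.** *Let (A) and (2.2) hold. Let the starting data, the matrices $B_k$ and the radii be arbitrary. If Algorithm 2.1 stops, then $x_k$ is a KKT point or an infeasible stationary point of $V$. Otherwise $V(x_k)$ converges to a limit $V_\infty$, and at least one of the following holds.*

**(a)** *$V_\infty=0$, the set $\mathcal K$ is infinite, and $R(x_k,y_k)\to0$ along $\mathcal K$. In particular, along $\mathcal K$,*

$$
\omega(\|x_k\|)\,\|\nabla f(x_k)+\nabla c(x_k)y_k\|_1\to0,\qquad \sum_{i\in\mathcal I}y_{k,i}\max\{0,-c_i(x_k)\}\to0.
$$

**(b)** *$V_\infty=0$, and $f(x_k)\to-\infty$ along an infinite subset of $\mathcal K$.*

**(c)** *$V_\infty>0$ and $\liminf\psi_k=0$. In particular, along a subsequence there are $\bar y_k\in Y$ with $\|\bar y_k\|\le1$ such that*

$$
\omega(\|x_k\|)\,\|\nabla c(x_k)\bar y_k\|_1\to0,\qquad \bar y_k^Tc(x_k)\to V_\infty.
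$$

*Moreover, every accumulation point of $\{x_k\}$ is an infeasible stationary point of $V$.*

*Whenever $V_\infty=0$, the set $\mathcal K$ is infinite, $U_k\to0$, and (3.2) holds for every $k\in\mathcal K$.*

*Proof.* A stop in Step 2 gives a KKT pair. A stop in Step 5 gives $V(x_k)\ge U_k>0$ and, by (3.1), $\Psi(x_k)=0$. Assume from now on that the run is infinite.

*Case (i). $\mathcal K$ is infinite.* By Lemma 3.5, $V(x_k)\to0$ and $U_k\to0$. If the second inequality in (3.2) holds for infinitely many $k\in\mathcal K$, we have (b). Otherwise $R(x_k,y_k)\le2U_k$ for all large $k\in\mathcal K$. This is (a), and the displayed limits follow from (2.1) and (2.3).

*Case (ii). $\mathcal K$ is finite.* By Lemma 3.6, there is $k_1$ such that, for all $k\ge k_1$, we have $k\notin\mathcal K$, $U_k=U$, and iteration $k$ is V-type or f-type.

*Sub-case (i). $V(x_k)>U$ for all $k\ge k_1$.* All these iterations are V-type. So $V(x_k)$ decreases to a limit $V_\infty\ge U$, and (2.13) gives

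$$
\sum_{k\ge k_1}t_k\psi_k<\infty. \tag{3.3}
$$

Suppose that $\liminf\psi_k>0$. Then $\sum t_k<\infty$, so $\{x_k\}$ is bounded by Lemma 3.4. Lemma 3.3 now bounds $t_k$ away from zero, a contradiction. Hence $\liminf\psi_k=0$.

Let $\bar x$ be an accumulation point, so that $V(\bar x)=V_\infty$. Suppose that $\Psi(\bar x)>0$. Along a subsequence converging to $\bar x$, the numbers $\psi_k$ are bounded away from zero by (3.1), and so are the $t_k$ by Lemma 3.3. This contradicts (3.3). Hence $\Psi(\bar x)=0$.

*Sub-case (ii). $V(x_{k_2})\le U$ for some $k_2\ge k_1$.* By (2.14) and induction, every iteration $k\ge k_2$ is f-type and has $V(x_k)\le U$. Since (2.12b) fails, $f(x_k)>-1/U$. Since $\chi_k>U$, (2.14) gives

$$
f(x_{k+1})\le f(x_k)-\tfrac12\eta Ut_k.
$$

Thus $\sum t_k<\infty$, and $x_k$ converges to some $\bar x$ by Lemma 3.4. As $t_k\to0$, Lemma 3.3 forces $s_k\to0$. But $s_k$ is the sum of the nonnegative numbers $U-V(x_k)$ and $\psi_k$. So $V(x_k)\to U>0$ and $\psi_k\to0$. By (3.1), $\Psi(\bar x)=0$.

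In both sub-cases, let $\bar y_k$ attain the minimum in (2.8). The terms $w_k\|\nabla c(x_k)\bar y_k\|_1$ and $V(x_k)-\bar y_k^Tc(x_k)$ are nonnegative and sum to $\psi_k$. This proves (c).

Finally, Case (ii) always gives $V_\infty>0$. So $V_\infty=0$ places us in Case (i), and the last assertion follows from Lemma 3.5. □

We first compare this theorem with [25, Theorem 3.14]. A feasible point $x^*$ has the *cone-continuity property* if the mapping

$$
x\mapsto C(x)=\{\nabla c(x)y:\ y\in Y,\ y_i=0\text{ whenever }c_i(x^*)<0\}
$$

is outer semicontinuous at $x^*$. This property follows from MFCQ and from relaxed constant positive linear dependence [2].

**Corollary 3.8.** *In an infinite run with $V_\infty=0$, every accumulation point $x^*$ of $\{x_k\}_{k\in\mathcal K}$ is feasible, and it is a KKT point if it has the cone-continuity property. Hence every bounded infinite run has an accumulation point that is a KKT point, a feasible point without the cone-continuity property, or an infeasible stationary point of $V$.*

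*Proof.* Along a subsequence of $\mathcal K$ converging to $x^*$, the values $f(x_k)$ are bounded. So (3.2) gives $R(x_k,y_k)\to0$; thus $x^*$ is an approximate KKT point in the sense of [1]. By (2.3), eventually $y_{k,i}=0$ whenever $c_i(x^*)<0$. Therefore $\nabla c(x_k)y_k\in C(x_k)$, and these vectors converge to $-\nabla f(x^*)$. Outer semicontinuity gives $-\nabla f(x^*)\in C(x^*)$, which is the KKT condition. The last assertion follows by combining this with Theorem 3.7(c). □

The next three results depend on the weight. The first needs no constraint qualification.

**Corollary 3.9.** *Let $c_{\mathcal E}$ be affine, let each $c_i$, $i\in\mathcal I$, be convex, and let the run be infinite.*

1. *$V(x_k)\to\inf V$.*
2. *If $X\ne\emptyset$, then $\mathcal K$ is infinite, and every accumulation point $x^*$ of $\{x_k\}_{k\in\mathcal K}$ is feasible and satisfies $\nabla f(x^*)^T(z-x^*)\ge0$ for all $z\in X$. If $X$ is also bounded, then $\{x_k\}$ is bounded.*
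3. *If $X\ne\emptyset$ and $f$ is convex, then $\limsup_{k\in\mathcal K}f(x_k)\le f^*:=\inf_Xf$, whether or not $f^*$ is finite or attained. If the solution set is nonempty and bounded, the distance from $x_k$ to it tends to zero along $\mathcal K$.*

*Proof.* Fix $z\in\mathbb R^n$ and put $M=1+\|z\|$. By (2.2),

$$
\|z-x_k\|\le(1+\|z\|)(1+\|x_k\|)\le Mw_k.
$$

So $(z-x_k)/M$ is admissible in (2.6). Convexity of the constraints gives $l_k(z-x_k)\le V(z)$, and convexity of $l_k$ then gives

$$
V(x_k)-V(z)\le M\psi_k.
$$

If $V_\infty>0$, Theorem 3.7(c) yields $V_\infty\le V(z)$ for every $z$. If $V_\infty=0$, then $\inf V=0$. This proves part 1.

Now let $z\in X$. By part 1, $V_\infty=0$, so $\mathcal K$ is infinite. We have

$$
y_k^T\big(c(x_k)+\nabla c(x_k)^T(z-x_k)\big)\le y_k^Tc(z)\le0.
$$

Together with (2.1) and $M\ge1$, this gives

$$
\nabla f(x_k)^T(x_k-z)\le Mw_k\|\nabla_xL(x_k,y_k)\|_1-y_k^Tc(x_k)\le M\kappa(x_k,y_k). \tag{3.4}
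$$

Along a convergent subsequence of $\mathcal K$ we have $R(x_k,y_k)\to0$ by (3.2). Passing to the limit in (3.4) gives the inequality in part 2.

If one sublevel set of a finite convex function is nonempty and bounded, then all its sublevel sets are bounded [24, Corollary 8.7.1]. Applied to $V$, this completes part 2.

If $f$ is convex, (3.2) and (3.4) give

$$
f(x_k)\le\max\{f(z)+2MU_k,\ -1/(2U_k)\},\qquad k\in\mathcal K.
$$

Hence $\limsup_{k\in\mathcal K}f(x_k)\le f(z)$ for every $z\in X$. If the solution set is nonempty and bounded, the convex function $\max\{V,f-f^*\}$ has bounded sublevel sets. So $\{x_k\}_{k\in\mathcal K}$ is bounded, and its accumulation points are solutions. □

For nonconvex constraints, alternative (c) is excluded by a regularity condition that is allowed to deteriorate at infinity.

**Corollary 3.10.** *Put $\Theta=\max\{V(x_0),U_{-1}\}$. Suppose that, for some $\delta>0$,*

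$$
w(x)\|\nabla c(x)y\|_1\ge\delta\|y\| \tag{3.5}
$$

*whenever $V(x)\le\Theta$, $y\in Y$, and $y_i=0$ for all $i$ with $c_i(x)<-\Theta$. Then the algorithm either stops at a KKT point or generates a sequence with $V(x_k)\to0$.*

*Proof.* By Lemma 3.5, $V(x_k)\le\Theta$ and $U_k\le\Theta$. So (3.5) applies to a minimizer $y$ in (2.8). With (2.1),

$$
\psi_k\ge\delta\|y\|+(1-\|y\|)V(x_k)\ge\min\{\delta,V(x_k)\}.
$$

This excludes both a stop in Step 5 and alternative (c). □

For equality constraints, (3.5) bounds the pseudoinverse of the Jacobian by a multiple of $\omega(\|x\|)$. Together with (2.2), this is the integral condition of Hadamard's global inversion theorem [18].

For generic semialgebraic problems, boundedness becomes a conclusion. Genericity of this kind has been studied for optimality and qualification conditions in [6, 9]. We use the following facts.

- (S1) Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A semialgebraic function on $\mathbb R^N$ is continuous almost everywhere. See [5].
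- (S2) Let $F:\mathbb R^n\to\mathbb R^p$ be $C^1$ and semialgebraic. The set of $b$ for which there are $x^j$ and unit vectors $y^j$ with $F(x^j)\to b$ and $(1+\|x^j\|)\|\nabla F(x^j)y^j\|\to0$ has measure zero [20]. (For $p>n$ this follows from (S1).)

**Corollary 3.11.** *Let $f$ and $c$ be $C^1$ and semialgebraic, and consider*

$$
P(v,b):\qquad \min f(x)-v^Tx\quad\text{s.t.}\quad c_{\mathcal E}(x)=b_{\mathcal E},\quad c_{\mathcal I}(x)\le b_{\mathcal I}.
$$

*For almost every $(v,b)\in\mathbb R^{n+m}$ at which the optimal value is not $-\infty$, Algorithm 2.1 applied to $P(v,b)$ has the following properties.*

1. *In every infinite run with $V_\infty=0$, the sequence $\{(x_k,y_k)\}_{k\in\mathcal K}$ is bounded, and all its accumulation points are KKT pairs.*
2. *There is $\delta>0$ such that every run with $\max\{V(x_0),U_{-1}\}\le\delta$ either stops at a KKT pair or is of the kind described in part 1.*

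*Proof.* Here $V$, $L$ and $R$ refer to $P(v,b)$. We discard three null sets of parameters.

First, the optimal value $p(v,b)\in[-\infty,+\infty]$ is semialgebraic. By (S1), applied to $p/(1+|p|)$ with the values $\pm1$ at $p=\pm\infty$, it is continuous almost everywhere. Let $(v,b)$ be a point of continuity with $p(v,b)>-\infty$. Each $x_k$ is feasible for some $P(v,b')$ with $\|b'-b\|\le V(x_k)$. So alternative (b) would give $p(v,b)=-\infty$. Hence $V_\infty=0$ implies alternative (a).

Second, let $\Gamma$ be the closed semialgebraic set of all $(x,y,v,b)$ such that $(x,y)$ is a KKT pair of $P(v,b)$. Every point of $\Gamma$ has, for some $A$ with $\mathcal E\subseteq A\subseteq\mathcal E\cup\mathcal I$, the form

$$
y_i=0\ \ (i\notin A),\qquad b_A=c_A(x),\qquad v=\nabla f(x)+\nabla c(x)y.
$$

For fixed $A$, such a point is a semialgebraic function of the $n+m$ variables $x$, $y_A$ and $(b_i)_{i\notin A}$. Thus $\dim\Gamma\le n+m$.

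Let $Z$ be the set of limits of $(v^j,b^j)$ along sequences in $\Gamma$ with $\|(x^j,y^j)\|\to\infty$. Replace $q=(x,y)$ by $q/(1+\|q\|)$, and call the resulting set $\Gamma'$. Then $Z$ lies in the projection of $\overline{\Gamma'}\setminus\Gamma'$. By (S1), $Z$ is null.

Assume $(v,b)\notin Z$ and alternative (a). Put $v^k=v+\nabla_xL(x_k,y_k)$. Put $b^k_i=c_i(x_k)$ if $i\in\mathcal E$, or $y_{k,i}\ne0$, or $c_i(x_k)>b_i$, and put $b_i^k=b_i$ otherwise. Then

$$
(x_k,y_k,v^k,b^k)\in\Gamma,\qquad \|(v^k,b^k)-(v,b)\|\le R(x_k,y_k).
$$

The right-hand side tends to zero along $\mathcal K$. Since $(v,b)\notin Z$, the pairs $(x_k,y_k)$, $k\in\mathcal K$, are bounded. Since $\Gamma$ is closed, their accumulation points are KKT pairs of $P(v,b)$. This proves part 1.

Third, apply (S2) to $c_A$ for each nonempty index set $A$. For almost every $b$ there is $\delta>0$ such that, for all $A$ and all $y_A$,

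$$
\|c_A(x)-b_A\|\le\delta\quad\Longrightarrow\quad(1+\|x\|)\|\nabla c_A(x)y_A\|_1\ge\delta\|y_A\|.
$$

Let $\Theta\le\delta$ and $V(x)\le\Theta$. The set $A=\{i:c_i(x)-b_i\ge-\Theta\}$ satisfies $\|c_A(x)-b_A\|\le\delta$. Hence (3.5) holds, and Corollary 3.10 gives part 2. □

We close this section by checking that the safeguard does not spoil the local behaviour of SQP. The argument is the usual one for residual-based acceptance.

**Proposition 3.12.** *Let a KKT pair $(x^*,y^*)$ be an accumulation point of $\{(x_k,y_k)\}_{k\in\mathcal K}$. Suppose that $f$ and $c$ have Lipschitz continuous Hessians near $x^*$, and that linear independence of the active gradients, strict complementarity and the second-order sufficient condition hold at $(x^*,y^*)$. Suppose also that $B_k=\nabla^2_{xx}L(x_k,y_k)$, that $\inf\sigma_k>0$, and that Step 3 selects the KKT pair of (2.4) nearest to $(0,y_k)$. Then Step 4.1 accepts every sufficiently late trial pair, and $(x_k,y_k)\to(x^*,y^*)$ Q-quadratically.*

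*Proof.* Let $A$ be the set of active constraints, including $\mathcal E$. Put $F(x,y_A)=(\nabla_xL(x,y),c_A(x))$, with $y_i=0$ for $i\notin A$. The Jacobian of $F$ is nonsingular at $(x^*,y_A^*)$. Near this point, strict complementarity and (2.3) give $R\ge\|F\|$. Also, $R$ is at most a constant times the distance $e$ to $(x^*,y^*)$. So $R$ and $e$ are equivalent there.

Take a large $k\in\mathcal K$ with $e_k$ small. Since $f$ is bounded near $x^*$, (3.2) gives $R(x_k,y_k)\le2U_k$. In particular, $y_{k,i}=0$ for $i\notin A$.

It is classical that the nearest KKT pair of the ordinary SQP subproblem then yields the Newton iterate for $F=0$ [23]. Its step is shorter than $\sigma_k$. So (2.4) has unrelaxed constraints and yields the same pair, whose error is $O(e_k^2)$. For small $e_k$, this error is at most $e_k/2$, and

$$
R(\hat x,\hat y)\le\tfrac12R(x_k,y_k)\le U_k.
$$

Step 4.1 accepts the pair. As the run is infinite, $k+1\in\mathcal K$, and induction completes the proof. □

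## 4 Examples

The examples below are analytic; we report no numerical experiments.

**EXAMPLE 1.** *Theorem 3.7 is false for the algorithm of [25].* With $x=(\xi,\zeta)$, consider

$$
\min\ \zeta^2\quad\text{s.t.}\quad \xi e^{-\xi}=0.
$$

The origin is the unique solution, and the constraint gradient is nonzero on $X$. Start the algorithm of [25] at $(2,\frac14)$ with $B_k=I$, trust region radii at least $3$, $\sigma_k=0.9\rho_k$, and an upper bound at least $V(x_0)$.

At a point with $\xi\ge2$ and $|\zeta|=\frac14$, the QP step is $(a,-2\zeta)$, where $a=\xi/(\xi-1)\in(1,2]$. The predicted reduction is $\frac18-\frac12a^2<0$, so no decrease of $f$ is required. The violation is multiplied by $ae^{-a}\le1/e$, so the filter of [25] accepts the step. Hence $\xi_k\to\infty$ and $V(x_k)\to0$, while $\zeta_k=(-1)^k/4$. The objective is constant, and $|\partial L/\partial\zeta|=\frac12$ for every multiplier. None of (a), (b), (c) holds, although (A2) and (A3) are satisfied.

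Now start Algorithm 2.1 at the same point with $U_{-1}\le V(x_0)$. By Lemma 3.5, $V(x_k)\le2e^{-2}$, so $\xi_k\le\frac12$ or $\xi_k\ge2$. In both ranges $(1+|\xi|)|1-\xi|\ge|\xi|$, which gives $\psi_k=V(x_k)$. Also $f\ge0$. So the algorithm either stops at the solution or satisfies (a), in which case $V(x_k)\to0$ and $\zeta_k\to0$ along $\mathcal K$.

**EXAMPLE 2.** *The integral condition is necessary.* Let $\omega$ be continuous and nondecreasing, with $\omega(s)\ge1+s$ and $\int_0^\infty ds/\omega(s)<\infty$. On $\mathbb R$, put

$$
g(x)=\int_{-\infty}^x\frac{ds}{\omega(|s|)}.
$$

Then $g$ is $C^1$, positive and bounded, and $w(x)g'(x)=1$.

- For $\min g(x)$ subject to the trivial constraint $-1\le0$, we have $V\equiv0$ and $R(x,y)\ge1$ everywhere.
- For $\min 0$ subject to $1+g(x)=0$, we have $V>1$ everywhere, and the value (2.6) always equals $1$.

Neither problem has a KKT point or an infeasible stationary point. For neither problem does any sequence, however generated, satisfy (a), (b) or (c). The second problem is infeasible and satisfies (3.5), so Corollary 3.10 fails as well. Thus, among continuous nondecreasing weights $\omega(s)\ge1+s$, a guarantee like Theorem 3.7 is possible exactly when $\int_0^\infty ds/\omega(s)=\infty$.

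**EXAMPLE 3.** *Unweighted residuals do not suffice for Corollary 3.9.* The convex function

$$
f(\xi,\zeta)=\sqrt{1+\xi^2+\zeta^2}-\xi
$$

has infimum $0$. Along $(j^2,j)$ its gradient tends to zero, while its values tend to $\frac12$.

**EXAMPLE 4.** *Assumption (A1) can be incompatible with solving the problem.* The convex program

$$
\min\ e^{-\xi}+\zeta\quad\text{s.t.}\quad\zeta^2\le0
$$

has optimal value $0$ and no solution. It has no KKT point and no infeasible stationary point, and MFCQ fails at every feasible point. Algorithm 2.1 therefore does not stop. By Corollary 3.9, for every starting point and all matrices $B_k$, it produces $\zeta_k\to0$ and, along $\mathcal K$, $f(x_k)\to0$. Necessarily $\xi_k\to\infty$ along $\mathcal K$.
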